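\documentclass[11pt]{article}

\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathrsfs,amsthm,microtype}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ZN}{\mathbb{Z}_N}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\phis}{\varphi_s}
\newcommand{\A}{\mathscr{A}_N}
\newcommand{\B}{\mathscr{B}_N}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ncut}{\mathcal{N}}

\title{Exclusion across grains in IIT~4.0: infinitely many exclusive-or cycles
carry no complex, while slightly noisy AND cycles in the all-ones state carry one
with doubly exponential integrated information}
\author{Claude}
\date{Autonomous unpublished manuscript}

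\begin{document}
\maketitle

\begin{abstract}
The exclusion postulate of integrated information theory ranges over grains as well as
over sets of units. Mayeux proved that the cycle $\A$, in which each of $N$ binary cells
takes the exclusive-or of itself and the next two, prevails over all its subsets when
$N\ge8$ and $3\nmid N$. We ask which grain of this cycle the theory selects. We use the
2023 definition of $\phis$, with its rules for tied partitions and one-unit systems, and
the macro units of Marshall, Findlay, Albantakis and Tononi, with arbitrary mappings and
equally weighted micro histories. For every such $N$, the cycle loses to a system that
reads the same cells over several ticks. For infinitely many $N$, including all powers
of two from $8$ on, these slower systems approximate every deterministic network on $N$
binary units, and their $\phis$ approaches $N(N-1)$ without reaching it. Hence, if
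update grains are unbounded, these cycles carry no complex in any state. We then keep
the wiring and replace exclusive-or by an AND gate that fails to fire with probability
in $(0,N^{-7}]$. For every $N\ge4$, this cycle in the all-ones state has exactly one
complex among all sets and grains. Its update grain is $\lfloor N/2\rfloor$, and
\[
  \Phi\;\ge\;2^{\,2^N-N-1},
\]
so that $\log_2\Phi$ is within $O(N)$ of the general upper bound.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Integrated information theory locates a subject of experience by a competition. Each
candidate system receives a number, its system integrated information $\phis$, and a
candidate that beats all those overlapping it is called a complex. Candidates differ in
the matter they include. They also differ in their \emph{grain}: a unit may be a group
of microscopic cells, and its state may summarize many ticks of the microscopic clock.
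The exclusion postulate asks for a definite winner in both respects~\cite{iit40,sii}.

For one family, the competition among sets has been settled at every size.
Mayeux~\cite{mayeux} studied a cycle $\A$ of three-input exclusive-or gates and proved,
with machine verification, that for $N\ge8$ and $3\nmid N$ it beats each of its proper
subsets. He also proved that its structure integrated information $\Phi$ in the all-ones
state is $2^{\Omega(N^2)}$. All the competitors in that theorem have single cells as
units and single ticks as updates. It is natural to ask what happens when the remaining
competitors are admitted. At which grain does this cycle exist?

Macro systems are known to be able to beat their micro constituents. Hoel et
al.~\cite{hoel} and Marshall, Albantakis and Tononi~\cite{blackbox} gave examples in an
earlier version of the theory. Marshall, Findlay, Albantakis and Tononi~\cite{units}
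defined macro units for IIT~4.0 and computed further examples. To identify a winner,
however, one must control infinitely many candidates, since a unit may extend over any
number of ticks and its state may be any function of what happens during them. Barrett
and Mediano~\cite{barrett} questioned, on other grounds, whether the theory's
optimization is well defined for general physical systems. We know of no earlier finite
binary substrate on which the maximum over grains was proved not to exist. Nor do we
know of a family with unbounded $\Phi$ that was proved to win against all grains.

We give one of each, on the same wiring, under the definitions recalled in
Section~\ref{sec:prelim}. The cycle $\A$ is beaten by a slower reading of itself at every
size covered by~\cite{mayeux}. When $X^N+1$ and $(X+1)^N+1$ are coprime over $\F$, which
happens for infinitely many $N$, every candidate is beaten by a slower one, and so there
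is no complex. In contrast, a cycle of slightly noisy AND gates in the all-ones state
has a unique winner among all sets and grains. Its $\Phi$ is at least $2^{2^N-N-1}$,
against the upper bound $O(N^22^{2^N})$ of Zaeemzadeh and Tononi~\cite{zt}.

The negative result has a simple source. The mapping that defines a macro unit is used
twice: to read the unit's state from its cell's history, and to decide what it means to
set the unit to a state. Reading involves only the histories that the dynamics can
produce. Setting averages over all histories, and over a long window almost none of
these can be produced. The two uses can therefore be designed almost independently. If
the history of one cell reveals the state of the whole cycle, each macro unit can be made
to compute any function we like.

Defining states as disjunctions of trajectories, so as to realize an arbitrary automaton,
is Putnam's idea~\cite{putnam}. Chalmers~\cite{chalmers} replied that an implementation
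should support counterfactuals and should assign separate components of the automaton
to separate parts of the system. In our construction each unit has its own cell and the
transitions are defined by interventions. The other ingredient is the observability of
a linear system, which we treat with the polynomial algebra of additive cellular
automata~\cite{mow}.

\paragraph{Organization.} Section~\ref{sec:prelim} gives the definitions, and
Section~\ref{sec:results} the two cycles and the four theorems.
Section~\ref{sec:ceiling} studies systems whose $\phis$ is close to its largest possible
value. Section~\ref{sec:traces} determines what one cell of $\A$ reveals about the rest.
Sections~\ref{sec:xor} and~\ref{sec:and} treat exclusion on the two cycles, and
Section~\ref{sec:lower} bounds $\Phi$. Section~\ref{sec:scope} records which conventions
each result needs and what is left open.

\section{Preliminaries}
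\label{sec:prelim}

We work with IIT~4.0 as published in~\cite{iit40}, the version used in~\cite{mayeux}.
Logarithms are to base two. We call micro units \emph{cells}, and keep the word
\emph{unit} for the members of a candidate system.

Consider $n$ binary units in state $s$, with transition probabilities
$p(y\mid x)=\prod_ip_i(y_i\mid x)$, and put
$\pi(x)=p(s\mid x)/\sum_{x'}p(s\mid x')$. The effect state $s_e$ and the cause state
$s_c$ maximize, respectively,
\[
  \mathrm{ii}_e(y)=p(y\mid s)\log\frac{p(y\mid s)}{2^{-n}\sum_xp(y\mid x)},
  \qquad
  \mathrm{ii}_c(x)=\pi(x)\log\bigl(2^n\pi(x)\bigr).
\]
Note that $\mathrm{ii}_e(y)\le n\,p(y\mid s)$, and that $s_c$ is a maximizer of $\pi$. A
candidate that leaves some cells in the background has separate matrices for causes and
effects; our upper bounds use the effect matrix only.

A partition $\theta$ divides the units into at least two blocks, each marked
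$\leftarrow$, $\rightarrow$ or $\leftrightarrow$. The \emph{cut set} of a block marked
$\leftarrow$ or $\leftrightarrow$ is its complement. The cut set of a block marked
$\rightarrow$ is the union of the other blocks marked $\rightarrow$ or
$\leftrightarrow$. Let $X_i$ be the cut set of the block containing $i$, and let
$\Ncut(\theta)=\sum_i|X_i|$. The \emph{complete cut}, into singletons marked
$\leftrightarrow$, has the largest value, $\Ncut=n(n-1)$. Write $p_i^X$ for $p_i$
averaged uniformly over the inputs in $X$. The \emph{cost} at unit $i$ of cutting $X$,
for a transition from $x$ to $y$, is
\[
  L_i(X;x,y)=\log\frac{p_i(y_i\mid x)}{p_i^X(y_i\mid x)} .
\]
Then $\phis(\theta)$ is the smaller of
\[
  p(s_e\mid s)\Bigl[\sum_iL_i(X_i;s,s_e)\Bigr]_+
  \qquad\text{and}\qquad
  \pi(s_c)\Bigl[\sum_iL_i(X_i;s_c,s)\Bigr]_+ .
\]
Four further points need to be fixed.

First, ties. The value $\phis$ of the system is the largest $\phis(\theta)$ among the
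partitions minimizing $\phis(\theta)/\Ncut(\theta)$. This is the rule
of~\cite{iit40,sii,mayeux}, and we use the same rule for partitions of mechanisms.

Second, systems of one unit. Such a system has no parts, and its $\phis$ is its intrinsic
information $\min\{\mathrm{ii}_c(s_c),\mathrm{ii}_e(s_e)\}\le1$; see the one-unit complex
in~\cite[\S3.3]{sii} and the rule in~\cite[Eq.~14]{mayner}. In~\cite{mayeux} it is given
the value $0$ instead. Section~\ref{sec:scope} treats that variant.

Third, grains, for which we follow~\cite{units}. A unit consists of a nonempty set of
cells, an \emph{update grain} $\tau\ge1$, and a non-constant mapping from the histories
of those cells over $\tau$ ticks to $\{0,1\}$. Its current state is the image of the last
$\tau$ ticks, and its next state is the image of the next $\tau$ ticks. To set a unit to
state $a$, one draws uniformly from all histories mapped to $a$ and puts the cells in the
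last configuration of that history. The units of a candidate have disjoint sets of
cells, and its transition matrix is the product of the unit matrices. Connections running
through background cells not apportioned to a unit are replaced by noise. A macro unit is
\emph{admissible} if its constituents are ``maximally irreducible within'': as a system
they have positive $\phis$, greater than that of the other systems that can be built
inside them. Candidates consist of cells and admissible macro units.

A candidate on $N$ cells thus has at most $N$ units. If it has exactly $N$, then each unit
has one cell and there is no background. We write this case out in full.

\begin{definition}[Temporal graining]
\label{def:graining}
A \emph{temporal graining} assigns to each cell $z$ a grain $\tau_z\ge1$ and a
non-constant map $g_z:\{0,1\}^{\tau_z}\to\{0,1\}$. Let $q_z(a\mid x)$ be the probability,
starting from the micro state $x$, that $g_z$ takes the value $a$ on the states of cell
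$z$ at times $1,\dots,\tau_z$. The graining has transition probabilities
\begin{equation}
\label{eq:tpm}
  p_z(a\mid s)=\sum_xq_z(a\mid x)\prod_jr_j(x_j\mid s_j),
  \qquad
  r_j(b\mid a)=\frac{\#\{w\in g_j^{-1}(a):w_{\tau_j}=b\}}{\#\,g_j^{-1}(a)} .
\end{equation}
The unit $z$ is a \emph{sampler} if $g_z(w)$ depends only on the last letter of $w$.
\end{definition}

The micro system is the graining by samplers of grain $1$. We identify grainings that
differ only by renaming the two states of some units. Our constructions give all units
the same grain, and our upper bounds allow different grains, so it does not matter
whether mixed grains are permitted.

Fourth, exclusion. A candidate is a \emph{complex} if its $\phis$ strictly exceeds that
of every other candidate, of any grain, with which it shares a cell.

\section{The substrates and the results}
\label{sec:results}

Both substrates have $N$ cells indexed by $\ZN$, and in both, cell $z$ reads the cells
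$z$, $z+1$ and $z+2$. We write $\one$ for the all-ones state.

\begin{definition}[The two cycles]
In $\A$, the next state of cell $z$ is $x_z\oplus x_{z+1}\oplus x_{z+2}$. In $\B$, which
has a parameter $\rho\in(0,1)$, the cells update independently, and the next state of
cell $z$ is $1$ with probability $\rho\,x_zx_{z+1}x_{z+2}$.
\end{definition}

The update of $\A$ is the linear map $C=I+P+P^2$ over $\F$, where $(Px)_z=x_{z+1}$. It is
invertible when $3\nmid N$~\cite[Lemma~3.2]{mayeux}, and the current micro state then
determines the whole past. In $\B$ the only predecessor of $\one$ is $\one$. So in both
cases the micro states considered below determine the state of every macro unit. Put
\[
  d_N=\tfrac12\deg\gcd\bigl(X^N+1,\;(X+1)^N+1\bigr),
\]
the greatest common divisor being taken in $\F[X]$. By Lemma~\ref{lem:good}, $d_N=0$
whenever $3\nmid N$ and the odd part of $N$ divides some $2^j+1$. This covers
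$N=8,10,11,13,16,17,19,20$ and their multiples by powers of two.

The first theorem says that the grain of single ticks is not the one selected.

\begin{theorem}[The micro grain is excluded]
\label{thm:excluded}
Let $N\ge8$ and $3\nmid N$. In every state of $\A$, the micro system has $\phis\le6$,
whereas the supremum of $\phis$ over temporal grainings is at least
$\max\{7,(N-1)/2\}$. If moreover $d_N=0$ and the state is $\one$, the graining in which a
unit is on when its cell has been on for $N$ consecutive ticks has
$\phis>\frac25N(N-1)$.
\end{theorem}

The second says that, read slowly enough, the cycle imitates any network of its size.

\begin{theorem}[Universality]
\label{thm:universal}
Let $N\ge8$, $3\nmid N$ and $d_N=0$. For every map $G:\{0,1\}^N\to\{0,1\}^N$ and every
$\tau\ge N+2$, there is a temporal graining of $\A$ with all grains equal to $\tau$ and
\[
  p_z\bigl(G_z(s)\mid s\bigr)\ge1-N2^{N+2-\tau}\qquad\text{for all $z$ and $s$.}
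\]
\end{theorem}

The third says that the competition then has no winner, and that a limit on the update
grain produces only maximizers lying close to that limit.

\begin{theorem}[No complex]
\label{thm:none}
Let $N\ge8$, $3\nmid N$ and $d_N=0$, and fix any state of $\A$. Let $V(T)$ be the largest
$\phis$ among the candidates, on any set of cells and with any grouping of them, whose
update grains are at most $T$. For every $T\ge3N$,
\[
  2^{-T-1}\;\le\;N(N-1)-V(T)\;\le\;N^4\,2^{N+2-T},
\]
and every candidate attaining $V(T)$ has a unit of grain at least $T-N-3-4\log N$. With
no limit on the grain, every candidate is strictly beaten by one that overlaps it, so
$\A$ carries no complex.
\end{theorem}

The fourth says that the same wiring can satisfy the postulate in full.

\begin{theorem}[A complex across all grains]
\label{thm:and}
Let $N\ge4$ and $1-N^{-7}\le\rho<1$, and put $h=\lfloor N/2\rfloor$. In $\B$ in the state
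$\one$, the graining by samplers of grain $h$ has
\[
  \phis=\rho^{Nh^2}N(N-1),
\]
and every other candidate, on any set of cells and at any grain, has strictly less. It is
therefore the only complex. However ties between purviews are resolved, it has
$\Phi\ge2^{2^N-N-1}$.
\end{theorem}

These statements are consistent with the formal theorems of~\cite{mayeux}, which compare
$\A$ with its subsets at the micro grain.

\section{The ceiling}
\label{sec:ceiling}

We never enumerate the groupings of cells. Grouping cells, or omitting any, lowers the
number of units, and that alone puts a candidate far below the values we construct. The
first assertion of the next lemma is from~\cite[Theorem~1]{sii}. The second describes
the systems that come close to it. We write $s^{(j)}$ for $s$ with coordinate $j$
flipped.

\begin{lemma}[Near the ceiling]
\label{lem:ceiling}
A system of $n\ge2$ units has $\phis\le n(n-1)$. Suppose that $\phis\ge n(n-1)-\delta$
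with $0\le\delta<1$, and let $y$ be the effect state. Then the partition defining $\phis$
has $|X_i|=n-1$ for all $i$, and for all $i\ne j$,
\[
  p_i(y_i\mid s)\ge1-\delta,\qquad p_i(y_i\mid s^{(j)})\le\delta .
\]
\end{lemma}

\begin{proof}
Let $\theta$ be the partition defining $\phis$, and put $L_i=L_i(X_i;s,y)$. The average
$p_i^{X_i}(y_i\mid s)$ includes the term $2^{-|X_i|}p_i(y_i\mid s)$, so $L_i\le|X_i|$.
Hence
\begin{equation}
\label{eq:ceiling}
  \phis\le p(y\mid s)\Bigl[\sum_iL_i\Bigr]_+\le p(y\mid s)\,\Ncut(\theta)\le n(n-1).
\end{equation}
Under the hypothesis, the integer $\Ncut(\theta)$ must equal $n(n-1)$. It also follows
that $p(y\mid s)\ge1-\delta$, and that $L_i\ge n-1-\delta$ for each $i$. Keep two terms
of the average, and use $\log(1+t)\ge t$ on $[0,1]$:
\begin{equation}
\label{eq:twoterms}
  L_i\le n-1-\log\Bigl(1+\frac{p_i(y_i\mid s^{(j)})}{p_i(y_i\mid s)}\Bigr)
  \le n-1-p_i(y_i\mid s^{(j)}) .
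\end{equation}
This gives the last inequality of the lemma.
\end{proof}

In particular, on $N\ge4$ cells,
\begin{equation}
\label{eq:fewer}
  \text{a candidate that is not a temporal graining has }\phis\le(N-1)(N-2).
\end{equation}
For a unit $j$ with one cell, put $\Delta_j=|r_j(1\mid1)-r_j(1\mid0)|$. This measures how
reliably setting the unit sets its cell.

\begin{lemma}[Setting a unit]
\label{lem:setting}
A sampler has $\Delta_j=1$, and any other unit with one cell has
$\Delta_j\le1-2^{-\tau_j}$. If a temporal graining on $N\ge2$ cells has
$\phis\ge N(N-1)-\delta$ with $0\le\delta<1$, then $\Delta_j\ge1-2\delta$ for every $j$.
\end{lemma}

\begin{proof}
The claim about samplers is immediate. For any other unit, two words with the same last
letter $b$ have different images. Then $r_j(b\mid0)$ and $r_j(b\mid1)$ both lie in
$[2^{-\tau_j},1]$, and $\Delta_j$ is their distance. Finally, by~\eqref{eq:tpm}, flipping
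$s_j$ changes $p_i(y_i\mid s)$ by at most $\Delta_j$, while for $i\ne j$
Lemma~\ref{lem:ceiling} says that the change is at least $1-2\delta$.
\end{proof}

The next computation supplies all the large values in this paper.

\begin{lemma}[Unanimity systems]
\label{lem:unanimity}
Let $N\ge2$, $0<a\le1$, $a^N\ge\frac34$ and $0\le\gamma\le\frac12$. Suppose that a system
of $N$ units with no background is in state $v$, and that
$p_i(v_i\mid x)=a\gamma^{k}$ for all $i$ and $x$, where $k$ is the Hamming distance from
$x$ to $v$ and $0^0=1$. Then $s_c=s_e=v$, and
\[
  \phis=\min\bigl\{a^N,(1+\gamma^N)^{-N}\bigr\}\cdot\log\frac{2}{1+\gamma}\cdot N(N-1).
\]
\end{lemma}

\begin{proof}
We have $p(v\mid x)=a^N\gamma^{Nk}$, whose sum over $x$ is $a^N(1+\gamma^N)^N$. So $v$ is
the unique maximizer of $\pi$, and $\pi(v)=(1+\gamma^N)^{-N}$. Also
\[
  \mathrm{ii}_e(v)=a^NN\log\frac{2}{1+\gamma^N}\ge\tfrac34N\log\tfrac85>\tfrac14N,
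\]
whereas $\mathrm{ii}_e(y)\le N(1-a^N)\le N/4$ for $y\ne v$. Averaging over any one input
multiplies $p_i(v_i\mid v)$ by $(1+\gamma)/2$, and these factors multiply, so
$L_i(X;v,v)=|X|\log\frac2{1+\gamma}$. Thus $\phis(\theta)/\Ncut(\theta)$ is the same for
all $\theta$, and the rule for ties selects the value of the complete cut.
\end{proof}

It remains to check that temporal grainings may enter the competition.

\begin{lemma}[Admissibility]
\label{lem:admissible}
Consider $\A$ with $3\nmid N$ in any state, or $\B$ in the state $\one$. A single cell has
positive $\phis$, strictly greater than that of any one-unit system of grain $\tau\ge2$
built on that cell alone. Hence every temporal graining is a candidate.
\end{lemma}

\begin{proof}
Put $\rho=1$ in the case of $\A$. The micro state has a unique predecessor, so the
neighbours of the cell are fixed on the cause side as well as on the effect side. In $\A$
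the cell is then a COPY or a NOT gate. In $\B$ it has $p(1\mid1)=\rho$ and
$p(1\mid0)=0$. In both cases $\phis=\rho$.

Now take a unit of grain $\tau\ge2$ on the cell. Let $p\ge p'$ be the probabilities of its
effect state given its current state and given the opposite state. Since
$\log(1+t)\ge t$ on $[0,1]$,
\[
  \phis\le p\log\frac{2p}{p+p'}\le p-p'=\Delta\,\bigl|q(1\mid1)-q(1\mid0)\bigr|,
\]
where $q(1\mid b)$ is the probability of reading $1$ when the cell starts at $b$. From
the second tick on, the two neighbours are noised: they supply non-constant random bits,
independent of each other and of the past. So the later history of the cell depends on
$b$ only through its state at time $1$, and the last factor is at most $\rho$. For a
sampler it is strictly less, because each noised tick is a strict contraction in total
variation. For any other unit, $\Delta<1$ by Lemma~\ref{lem:setting}.
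\end{proof}

\section{The traces of the cycle}
\label{sec:traces}

In this section and the next, the substrate is $\A$, with $N\ge8$ and $3\nmid N$. The
\emph{trace} of a state $x$ at cell $z$ is the sequence $(Cx)_z,(C^2x)_z,\dots$. Let $K_z$
be the space of states whose trace at $z$ begins with $N$ zeros.

\begin{lemma}[What one cell sees]
\label{lem:observe}
We have $\dim K_z=d_N\le(N-1)/2$. Every $x\in K_z$ has even weight and satisfies
$(C^tx)_z=0$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Let $R=\F[X]/(X^N+1)$ and $f=1+X+X^2$. Sending $c\in R$ to the functional
$x\mapsto(c(P)x)_z$ identifies $R$ with the dual of the state space. Let $R_0$ be the
subalgebra generated by $f$. It is spanned by $1,f,\dots,f^{N-1}$, and hence also by
$f,\dots,f^N$, because multiplication by the unit $f$ is a bijection of $R_0$. So $K_z$ is
the annihilator of $R_0$. This proves the claim about $(C^tx)_z$, and shows that
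$\dim K_z=N-\deg m$, where $m$ is the minimal polynomial of $f$ in $R$.

Every polynomial can be written uniquely as $c_0(f)+Xc_1(f)$, and substituting $X+1$ for
$X$ adds $c_1(f)$ to it. So the polynomials in $f$ are exactly those invariant under this
substitution. The nonzero invariant multiple of $X^N+1$ of least degree is
$\ell=\operatorname{lcm}(X^N+1,(X+1)^N+1)$. Therefore $m(f)=\ell$ and
$2\deg m=2N-2d_N$, that is, $\dim K_z=d_N$. Since $(X+1)^N+1$ does not vanish at $X=1$,
the greatest common divisor has degree at most $N-1$.

Finally, $\ell$ is divisible by $X(X^N+1)$. The polynomial $\ell/(X^2+X)$ is invariant
and is a multiple of $J=1+X+\dots+X^{N-1}$. It is nonzero in $R$, by the minimality of
$\ell$. The only nonzero multiple of $J$ in $R$ is $J$ itself, so $J\in R_0$. The
functional corresponding to $J$ is the parity of the weight.
\end{proof}

Thus $d_N=0$ exactly when $N$ ticks of one cell determine the state of the cycle. The same
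greatest common divisor appears in Welch's criterion for an irreducible binary
polynomial to divide a trinomial~\cite{golomb}. We need only an elementary sufficient
condition.

\begin{lemma}
\label{lem:good}
If $3\nmid N$ and the odd part of $N$ divides $2^j+1$ for some $j$, then $d_N=0$.
\end{lemma}

\begin{proof}
Suppose $\xi^N=(\xi+1)^N=1$ in an extension of $\F$. Nonzero elements have odd order, so
both $\xi$ and $\xi+1$ have order dividing $2^j+1$. Then
\[
  1=(\xi+1)^{2^j}(\xi+1)=(\xi^{-1}+1)(\xi+1)=\xi+\xi^{-1}.
\]
Hence $\xi$ has order $3$, contradicting $3\nmid N$.
\end{proof}

We now separate reading from setting.

\begin{proposition}[Imitation]
\label{prop:imitate}
Let $G:\{0,1\}^N\to\{0,1\}^N$ be such that each $G_z$ is constant on the cosets of $K_z$.
Let $\tau\ge N+2$ and $\epsilon=2^{N+2-\tau}$. For $w\in\{0,1\}^\tau$ define
\[
  g_z(w)=
  \begin{cases}
    G_z(x),&\text{if the trace of some $x$ at $z$ begins with $w_1,\dots,w_{\tau-1}$,}\\
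    w_\tau,&\text{otherwise.}
  \end{cases}
\]
This is a temporal graining, and it satisfies
\[
  q_z(G_z(x)\mid x)=1,\qquad r_z(a\mid a)\ge1-\epsilon,\qquad
  p_z(G_z(s)\mid s)\ge1-N\epsilon .
\]
When the micro state is $u$, the state of the graining is $G(C^{-\tau}u)$.
\end{proposition}

\begin{proof}
Since $\tau-1\ge N$, the first case determines $x$ modulo $K_z$, so $g_z$ is well
defined. A history produced by the dynamics always falls under the first case. This
gives the value of $q_z$. It also gives the current state, because the last $\tau$ states
of cell $z$ form the beginning of the trace of $C^{-\tau}u$.

At most $2^N$ of the $2^{\tau-1}$ prefixes fall under the first case. So $g_z^{-1}(a)$
contains at least $2^{\tau-1}-2^N\ge2^{\tau-2}$ words, and at most $2^N$ of its words fail
to end in $a$. Hence $g_z$ is non-constant and $r_z(a\mid a)\ge1-\epsilon$. The term $x=s$
in~\eqref{eq:tpm} now gives the bound on $p_z$.
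\end{proof}

Theorem~\ref{thm:universal} follows, since the condition on $G$ is empty when $d_N=0$.

\section{Exclusion on the exclusive-or cycle}
\label{sec:xor}

\begin{proof}[Proof of Theorem~\ref{thm:excluded}]
\emph{The micro system.} We use the damage count of~\cite{mayeux}. The update is a
bijection, so $p(s_e\mid s)=\pi(s_c)=1$. A cell costs $1$ if one of its inputs is cut, and
$0$ otherwise. So $\phis(\theta)$ is the number of cells that lose an input.

Let $k\ge2$ be the integer nearest to $2N/7$. Take three consecutive arcs, in order of
increasing index, with sizes $k,k,N-2k$ and marks
$\rightarrow,\leftarrow,\leftrightarrow$. This is the three-arc partition
of~\cite{mayeux}, with the proportions found by Tanabe~\cite{tanabe}. No cell of the first
arc loses an input, and two cells in each of the others do. Moreover
\[
  \Ncut=4Nk-7k^2\ge\tfrac47N^2-\tfrac74>\tfrac47N(N-1).
\]
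The least ratio is therefore below $7/(N(N-1))$. Every partition has
$\Ncut\le N(N-1)$, so the integer $\phis$ is at most $6$.

\emph{A slower competitor.} Let $u$ be the micro state. Define $G_z(x)=u_z$ if
$x\in u+K_z$, and $G_z(x)=1-u_z$ otherwise. Consider first the deterministic system $G$
in the state $u$. Elements of $K_z$ vanish at $z$, so $\bigcap_zK_z=0$, and $u$ is the only
preimage of $u$. Thus $s_c=s_e=u$, with $p(u\mid u)=\pi(u)=1$. For nonempty $X$,
\[
  L_z(X;u,u)=|X|-\dim\bigl(K_z\cap\F^X\bigr)\ge\max\{1,|X|-d_N\},
\]
where the bound $1$ holds because $K_z$ contains no vector of weight one. Every partition
has a block whose cut set is its complement: take a block not marked $\rightarrow$, or
any block if all are so marked. If that block has $b$ units, then
\[
  \phis(\theta)\ge b\max\{1,N-b-d_N\}\ge N-1-d_N .
\]

Now apply Proposition~\ref{prop:imitate}, with $\tau$ tending to infinity through
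multiples of the order of $C$. The grainings are in the state $G(u)=u$, and their
matrices converge to that of $G$. Their cause and effect states are therefore eventually
$u$, and each of the finitely many numbers $\phis(\theta)$ converges to its value for
$G$. So the supremum of $\phis$ is at least $N-1-d_N\ge(N-1)/2$. The integer $N-1-d_N$ is
at least $7$ when $N\ge14$. The same holds for the remaining sizes $N=8,10,11,13$, where
$d_N=0$ by Lemma~\ref{lem:good}.

\emph{Sustained firing.} Let $d_N=0$, let the micro state be $\one$, and take
$g_z(w)=w_1w_2\cdots w_N$. The state $\one$ is fixed by $C$, and by
Lemma~\ref{lem:observe} it is the only state whose trace at $z$ begins with $N$ ones.
Also $r_z(1\mid1)=1$ and $r_z(1\mid0)=\gamma$, where
$\gamma=(2^{N-1}-1)/(2^N-1)<\frac12$. Lemma~\ref{lem:unanimity} with $a=1$ gives
\[
  \frac{\phis}{N(N-1)}\ge(1-N2^{-N})\log\tfrac43\ge\tfrac{31}{32}\log\tfrac43>\tfrac25 .
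  \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:none}]
\emph{The ceiling is not reached.} Take a candidate whose largest grain is $\tau$, and
write its value as $\phis=N(N-1)-\delta$. We claim that
\begin{equation}
\label{eq:gap}
  \delta\ge2^{-\tau-1}.
\end{equation}
We may assume $\delta<1$, so that the candidate is a temporal graining
by~\eqref{eq:fewer}. Suppose that all its units are samplers. Then the next state of each
unit is an affine function of the current macro state over $\F$. Each cost is then $0$
or $1$, so $\phis\le N$, contradicting $\delta<1$. Hence some unit $j$ is not a sampler.
Lemma~\ref{lem:setting} gives $1-2\delta\le\Delta_j\le1-2^{-\tau}$, which
is~\eqref{eq:gap}.

\emph{The ceiling is approached.} Let $u$ be the micro state, let $T\ge3N$, and put
$v=C^{-T}u$ and $\epsilon=2^{N+2-T}$, so that $N^2\epsilon\le\frac14$. Define
$G_z(v)=v_z$, and $G_z(x)=1-v_z$ for $x\ne v$. The graining of
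Proposition~\ref{prop:imitate} with $\tau=T$ is in the state $G(v)=v$.

We need its matrix exactly, because the minimizing partition does not depend continuously
on the matrix. As $d_N=0$, exactly $2^N$ prefixes fall under the first case in the
definition of $g_z$. Exactly one of them is sent to $v_z$, whichever letter follows it.
Counting words gives
\[
  \alpha:=r_z(v_z\mid v_z)=\frac{2^{T-1}-2^N+1}{2^{T-1}-2^N+2},
  \qquad
  \beta:=r_z(v_z\mid1-v_z)=\frac{2^N-1}{2^{T-1}+2^N-2}.
\]
These numbers do not depend on $z$, and both $1-\alpha$ and $\beta$ are at most
$\epsilon$. By~\eqref{eq:tpm}, $p_z(v_z\mid s)=\alpha^{N-k}\beta^k$, where $k$ is the
distance from $s$ to $v$. Lemma~\ref{lem:unanimity} applies with $a=\alpha^N$ and
$\gamma=\beta/\alpha\le2\epsilon$. Both $a^N$ and $(1+\gamma^N)^{-N}$ are at least
$1-N^2\epsilon$, and $\log\frac2{1+\gamma}\ge1-3\epsilon$. Therefore
\[
  \phis\ge N(N-1)\bigl(1-(N^2+3)\epsilon\bigr)\ge N(N-1)-N^4\epsilon .
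\]
This graining is a candidate by Lemma~\ref{lem:admissible}. Together
with~\eqref{eq:gap}, this proves both bounds on $V(T)$.

If a candidate with largest grain $\tau$ attains $V(T)$, then
$2^{-\tau-1}\le N^42^{N+2-T}$, which is the stated bound on $\tau$. Finally, every
candidate has $\phis<N(N-1)$. It is therefore beaten by the graining just constructed
once $T$ is large, and that graining contains every cell.
\end{proof}

\section{Exclusion on the AND cycle}
\label{sec:and}

In $\A$ a longer window can always improve $\phis$ at the sizes covered by
Theorem~\ref{thm:none}. In $\B$ a cell has heard from the whole cycle after
$h=\lfloor N/2\rfloor$ ticks, and further waiting only adds noise. We prove this against
all mappings. Assume the hypotheses of Theorem~\ref{thm:and}, and put
$\kappa=\rho^{h^2}$.

Regard each update of each cell as failing independently with probability $1-\rho$, a
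failure producing $0$. Cell $i$ is on at time $t$ exactly when the cells
$i,\dots,i+2t$ are on at time $0$ and no update in its backward cone has failed. For
$t\le h$ that cone contains $1+3+\dots+(2t-1)=t^2$ distinct updates, so
\begin{equation}
\label{eq:cone}
  \Pr(\text{cell $i$ is on at time $t$}\mid x)=\rho^{t^2}x_ix_{i+1}\cdots x_{i+2t}
  \qquad(0\le t\le h).
\end{equation}
A cell that is off stays off.

\begin{proof}[Proof of Theorem~\ref{thm:and}, except for the bound on $\Phi$]
Since $2h+1\ge N$, the samplers of grain $h$ have
\begin{equation}
\label{eq:winner}
  p_i(1\mid s)=\kappa\ \text{ if }s=\one,\qquad p_i(1\mid s)=0\ \text{ otherwise.}
\end{equation}
They form a candidate by Lemma~\ref{lem:admissible}. Lemma~\ref{lem:unanimity} with
$a=\kappa$ and $\gamma=0$ gives
\[
  \phis=\kappa^NN(N-1)=N(N-1)-\delta,\qquad
  \text{where }\delta\le N^3h^2(1-\rho)\le\frac1{4N^2}.
\]
Consider any candidate with at least this value. By~\eqref{eq:fewer} it is a temporal
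graining. Let $s$ be its state and $y$ its effect state, and write
$q_i(x)=q_i(y_i\mid x)$.

\emph{Step 1: each unit detects the micro state $\one$.} By Lemma~\ref{lem:setting}, for
each $j$ there is a bit $v_j$ with
\[
  r_j(v_j\mid s_j)\ge1-2\delta,\qquad r_j(1-v_j\mid1-s_j)\ge1-2\delta .
\]
So setting the units to $s$ produces the micro state $v$ with probability at least
$1-2N\delta$, and setting them to $s^{(j)}$ produces $v^{(j)}$ with at least the same
probability. Since $(2N+1)\delta<\frac14$, Lemma~\ref{lem:ceiling} gives
\begin{equation}
\label{eq:detect}
  q_i(v)>\tfrac34,\qquad q_i(v^{(j)})<\tfrac14\qquad(i\ne j).
\end{equation}
If some $v_i$ were $0$, cell $i$ would stay off from both $v$ and $v^{(j)}$, and these two
probabilities would be equal. Hence $v=\one$.

\emph{Step 2: each unit waits at least $h$ ticks.} Every possible history of cell $i$ has
the form $w^k=1^k0^{\tau_i-k}$ with $0\le k\le\tau_i$. Take such a $k$ with $k<h$, and
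put $j=i+2k+1$. As $2k+1\le N-1$, the cell $j$ is not among $i,\dots,i+2k$. Starting from
$\one^{(j)}$, cell $i$ is on at time $k$ with probability $\rho^{k^2}$,
by~\eqref{eq:cone}, and it is certainly off at time $k+1$. Its history is thus $w^k$ with
probability $\rho^{k^2}\ge\kappa>\frac14$. By~\eqref{eq:detect}, $g_i(w^k)\ne y_i$.

Since $q_i(\one)>0$, it follows that $\tau_i\ge h$, and that the unit reads $y_i$ only if
its cell is on at time $h$. By~\eqref{eq:cone}, $q_i(\one)\le\kappa$ and $q_i(x)=0$ for
$x\ne\one$. So for every macro state $s'$,
\begin{equation}
\label{eq:product}
  p_i(y_i\mid s')=q_i(\one)\prod_jr_j(1\mid s'_j)\le\kappa .
\end{equation}

\emph{Step 3: equality.} Now~\eqref{eq:ceiling} gives $\phis\le\kappa^NN(N-1)$, so
equality holds. This forces $p_i(y_i\mid s)=\kappa$ and $L_i=N-1$ for every $i$.
By~\eqref{eq:twoterms}, $p_i(y_i\mid s^{(j)})=0$ for $j\ne i$. Substituting
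in~\eqref{eq:product}, we find
\[
  q_i(\one)=\kappa,\qquad r_j(1\mid s_j)=1,\qquad r_j(1\mid1-s_j)=0
\]
for all $i$ and $j$. Thus $\Delta_j=1$, and every unit is a sampler by
Lemma~\ref{lem:setting}. As $g_i(w^0)\ne y_i$, the number $q_i(\one)$ is the probability
that cell $i$ is on at time $\tau_i$. If $\tau_i>h$, this is at most $\rho\kappa<\kappa$.
Hence $\tau_i=h$ for all $i$.

So every other candidate has a strictly smaller value. Each of them overlaps the winner,
and so none is a complex.
\end{proof}

\section{The lower bound}
\label{sec:lower}

We now unfold the complex~\eqref{eq:winner} in the state $\one$, recalling the
definitions from~\cite{iit40,zt}. For a mechanism $M$ in state $m$ and a purview $Z$, put
\[
  \pi_e(z\mid m)=\prod_{i\in Z}p_i(z_i\mid m),\qquad
  \pi_c(m\mid z)=\prod_{i\in M}p_i(m_i\mid z),
\]
with unspecified inputs averaged uniformly. The \emph{selectivity} of a purview state $z$
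is $\pi_e(z\mid m)$ on the effect side, and $\pi_c(m\mid z)$ normalized over $z$ on the
cause side. Its \emph{information} is the selectivity times the logarithm of the ratio of
$\pi_e$ to its average over $m$, or of $\pi_c$ to its average over $z$. The state of
greatest information is selected.

A partition cuts a nonempty set of the $|M||Z|$ connections between $M$ and $Z$, and
cutting all of them is allowed. Its value is the selectivity times the positive part of
the logarithm of the ratio of the intact to the cut probability. The partition used is
the one of least value per connection cut. Maximizing the resulting value over $Z$ gives
$\varphi_e$ and $\varphi_c$, and $\varphi_d$ is the smaller of the two. A mechanism is a
\emph{distinction} if $\varphi_d>0$ and its maximizing cause and effect agree with the
system's $s_c$ and $s_e$. Its \emph{support} is the union of these two purviews, with
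their states.

\begin{proposition}[Every mechanism is a distinction]
\label{prop:all}
In the system~\eqref{eq:winner} in the state $\one$, every nonempty set of units is a
distinction, with $\varphi_d\ge\kappa2^{1-N}$. For every choice of maximizing purviews,
its support consists of all $N$ units in state $1$.
\end{proposition}

\begin{proof}
Let $|M|=k$ and $|Z|=l$. On the cause side, $\pi_c(m\mid z)$ equals $(\kappa2^{l-N})^k$
when $z$ is all ones, and $0$ otherwise. So the all-ones state is selected, with
selectivity $1$. Each connection cut halves this probability. All partitions therefore
tie, and the value of $Z$ is $kl$. The only maximizing cause purview is the whole system,
and $\varphi_c=kN$.

On the effect side, put $p=\kappa2^{k-N}$. A state of $Z$ with $b\ge1$ ones has
probability $p^b(1-p)^{l-b}$ given $m$, and probability $0$ given any other state of $M$.
Its information is $kp^b(1-p)^{l-b}$. The all-zeros state has negative information. For
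$l=1$ the selected state is therefore $1$, all partitions tie, and the value is $kp$.

If $k<N$, then $p<\frac12$, and the selected state of any purview has exactly one unit
on. A cut costs at most $k$ at that unit, and it can only raise the probability that
another unit is off. So a purview with $l\ge2$ has value at most $kp(1-p)^{l-1}<kp$, and
the maximizing effects are single units in state $1$. If $k=N$, then $p>\frac12$, and the
selected state of every purview is all ones.

In both cases $\varphi_e\ge kp\ge\kappa2^{1-N}$, and all maximizing purviews agree with
$s_c=s_e=\one$.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:and}]
We count relations as in~\cite{zt,mayeux}. By~\cite[Eq.~8]{zt}, a set of at least two
distinctions contributes to $\Phi$ the size of the intersection of their supports,
multiplied by the least ratio of $\varphi_d$ to support size among them. Here all
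supports coincide, so the contribution is the least $\varphi_d$ in the set. A single
distinction contributes at least its own $\varphi_d$. There are $2^N-1$ distinctions and
$\kappa\ge\frac34$, so
\[
  \Phi\ge\bigl(2^{2^N-1}-1\bigr)\,\kappa\,2^{1-N}\ge2^{2^N-N-1}. \qedhere
\]
\end{proof}

\section{Scope: conventions and open cases}
\label{sec:scope}

\paragraph{One-unit systems.} Lemma~\ref{lem:admissible} uses the positive $\phis$ of a
single cell. If one-unit systems are given the value $0$, as in~\cite{mayeux}, a single
cell is no longer an admissible basis for a slower unit, and the proofs above do not
decide which candidates are complexes. For large even $N$ the micro system $\A$ is still
excluded in the state $\one$, this time by a purely spatial grouping.

\begin{proposition}[A spatial competitor]
\label{prop:spatial}
Let $N\ge60$ be even with $3\nmid N$, and let $\A$ be in the state $\one$. Replace the
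even cells by one unit $H$ of grain $1$, which is on when all of them are on, and keep
the odd cells as units. This system has $\phis>N/10\ge6$. If one-unit systems are given
the value $0$, then $H$ is admissible.
\end{proposition}

\begin{proof}
The even cells form a directed cycle with loops, and every partition cuts an edge of it.
So they have positive $\phis$ by~\cite[Proposition~4.2]{mayeux}. Every nonempty proper
subset of them is a single cell or has a member that reads no other member, and so has
value $0$. No macro unit can be built on such a subset, and a unit built on all the even
cells forms a one-unit system. This proves admissibility.

Put $m=N/2$ and $\beta=(2^{m-1}-1)/(2^m-1)$, the probability that a given even cell is on
when $H$ is set to $0$. Put $\lambda=\log\frac2{1+\beta}$, so that $0.41<\lambda<0.5$. The
effect state is $\one$, with probability $1$. For each configuration of the even cells,
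exactly one configuration of the odd cells turns $H$ on. When $H$ is set to $0$, each odd
cell turns on with probability at most $1-\beta$. Hence
$\sum_xp(\one\mid x)\le1+(1-\beta)^m$, and the cause state is $\one$, with
$\pi(\one)>0.99$. So $\phis(\theta)$ is $\pi(\one)$ times the total cost. The cost at $H$
is $|X_H|$. The cost at an odd cell $z$ is $1$ if $z+2\in X_z$; otherwise it is $\lambda$
if $H\in X_z$, and $0$ if not.

Let
\[
  c=\min_{1\le b<m}\frac{1+\lambda(b-1)}{b(m+1-b)} .
\]
Taking $b=3$ and using $m\ge30$ gives $c\le(1+\lambda)/(2m)$. We claim that every
partition costs at least $c$ per connection cut. Let $B_0$ be the block of $H$. To each
cell $z\in X_H$, assign its $|B_0|$ cut connections into $B_0$ and its own $|X_z|$ cut
inputs, together with its own cost and a share $1$ of the cost at $H$. If $H\in X_z$,
this is at most $2m$ connections, for a cost of at least $1+\lambda$. If $H\notin X_z$,
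then $X_z$ avoids $B_0$, so it is at most $m$ connections, for a cost of at least $1$.

The remaining cut connections enter blocks outside $B_0\cup X_H$, and these blocks are
marked $\leftarrow$. One of size $b<m$ accounts for $b(m+1-b)$ connections and costs at
least $1+\lambda(b-1)$. One of size $m$ accounts for $m$ connections and costs
$\lambda m$. This proves the claim.

Now let $b$ attain the minimum $c$. Take $\lfloor m/b\rfloor$ disjoint runs of $b$
consecutive odd cells, each marked $\leftarrow$, and put everything else in one block
marked $\rightarrow$. This partition costs exactly $c$ per connection, so it minimizes
the ratio. The runs cover more than $m/2$ cells, and hence
$\phis>0.99\,\lambda m/2>N/10$.
\end{proof}

\paragraph{Impossible histories.} Proposition~\ref{prop:imitate} uses the fact that the
weights $r_z$ count all histories, including those the dynamics cannot produce. So do the
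results derived from it: Theorems~\ref{thm:universal} and~\ref{thm:none}, and the bound
on the supremum in Theorem~\ref{thm:excluded}. The sustained-firing graining does not use
this fact. When $d_N=0$, every word of length $N$ is a possible history of a cell, so
giving no weight to impossible words would leave its value above $\frac25N(N-1)$.

\paragraph{Ties and the revised measure.} The values given by
Lemma~\ref{lem:unanimity}, and Propositions~\ref{prop:all} and~\ref{prop:spatial}, rely on
the rule for tied partitions. The first assertion of Theorem~\ref{thm:excluded} holds
however those ties are broken. Mayner, Marshall and Tononi~\cite{mayner} have since
revised $\phis$ so that deterministic systems, among them the micro system $\A$, receive
the value $0$. We make no claim about the competition among grains under that revision.

\paragraph{The remaining sizes.} When $3\nmid N$ and $d_N>0$, as for $N=14$, we have shown
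that the micro system is excluded. We have not decided whether some other grain attains
a maximum. The proofs in this paper have not been formalized in a proof assistant.

\end{document}
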